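\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Multi-level optimization by time scales alone]{Multi-level optimization by time scales alone:\\ cost-dependent clocks for multiscale Consensus-Based dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
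In multiscale consensus-based optimization (CBO), each level of a hierarchical problem is assigned a swarm, and deeper swarms run faster. We ask whether time scales can by themselves make a chain of swarms, one per level, solve the problem. Constant time scales cannot. If the speed of each swarm may depend on its current cost, the answer is positive for any number of levels, all continuous costs on boxes, any consensus weights and any swarm sizes. No convexity or uniqueness of minimizers is assumed, and the dynamics concentrates on the subgame-perfect solutions. The price is determined sharply. To reach accuracy $\eta$ on all Lipschitz problems in the averaging limit, the speed of level $k$ must vary by a factor $\exp(\Theta(\eta^{-k-1}\log(1/\eta)))$. With one moving average of the cost per level, this factor becomes polynomial in $1/\eta$. This yields a single-loop, derivative-free algorithm with a global guarantee after polynomially many steps.
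\end{abstract}

\maketitle

\section{Introduction}

We consider optimization problems in which $n+1$ decisions are taken in order, each in anticipation of those that follow:
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x_0\in K_0}\;F_0(x_0,\dots,x_n)\\
&\quad\text{s.t. } x_1\in\argmin_{x_1\in K_1}F_1(x_0,\dots,x_n)\\
&\qquad\qquad\ddots\\
&\qquad\qquad\text{s.t. } x_n\in\argmin_{x_n\in K_n}F_n(x_0,\dots,x_n).
\end{aligned}
\end{equation}
The case $n=1$ contains bi-level and min-max problems. For more levels, gradient methods are available when the problem is smooth and the lower-level responses are unique \cite{STT,WM}.

Consensus-based optimization (CBO) \cite{PTTM} is a particle method for global minimization which uses no derivatives. Herty, Huang, Kalise and Kouhkouh \cite{HHKK} adapted it to \eqref{eq:problem} by running the particles of level $k$ at speed $\eps^{-k}$, and studied the averaging limit $\eps\to0$ for two levels. A McKean--Vlasov version of this limit is treated in \cite{HHLY}. If every particle has its own swarm of followers, the population grows exponentially with $n$. For this reason \cite[\S4.2]{HHKK} also proposes an ``Approach 2'', in which a swarm responds to a single representative of the swarm above it. The swarms then form a \emph{chain} rather than a tree.

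A chain holds only one response at a time. It cannot compare two candidate decisions together with their respective responses, so any anticipation has to come from the difference in speeds. This suggests the following question.
\begin{quote}
\emph{Can a chain of swarms be made to solve \eqref{eq:problem} by acting on its time scales alone, and what do the time scales have to look like?}
\end{quote}

The global convergence results for hierarchical CBO that we can compare with concern two levels. Borghi, Huang and Qiu \cite{BHQ} treat min-max problems in the mean-field limit, assuming a unique and Lipschitz inner maximizer. In \cite{GLRZ,CSRKE} the lower-level solution set does not depend on an upper-level variable.

In the theory of games, it is known that a slow player who experiments with its own cost can act as a leader \cite{ZMSJ,LCHKO}. Closest to our question is the nested extremum seeking of Ratto et al.\ \cite{RWKBS}, which reaches the Stackelberg solution for two scalar players under strong convexity. Our clocks use two further ideas. For a single level, Engquist, Ren and Yang \cite{ERY} showed that a diffusion whose variance increases with the cost is a global optimizer; their analysis assumes the minimal value to be known. Moving only when the cost exceeds an evolving aspiration level is the satisficing rule studied by Karandikar et al.\ \cite{KMRV}.

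\medskip
\paragraph{\bf Contributions}
We multiply the speed $\eps^{-k}$ of level $k$ by a scalar \emph{rate} $a_k$. Constant rates fail for every choice of the CBO parameters (Proposition \ref{prop:const}). We then prove two results.

The first concerns rates $a_k=f_k(F_k)$ which depend only on the current cost. Suitable $f_k$ solve \eqref{eq:problem} to any accuracy for all continuous costs (Theorem \ref{thm:upper}). For accuracy $\eta$ on Lipschitz problems, the smallest possible value of $\log(\max f_k/\min f_k)$ is of exact order $\eta^{-k-1}\log(1/\eta)$ (Theorem \ref{thm:sharp}).

The second is that one real number of memory per level removes this exponential price. The failure probability is then bounded by a power of $\eps$ (Theorem \ref{thm:memory}), also after time discretization (Corollary \ref{cor:euler}). In contrast with the works above, these results hold for any number of levels, without a mean-field limit, and without convexity, differentiability or uniqueness. One particle per level is enough.

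\medskip
\paragraph{\bf Organization}
Section \ref{sec:model} introduces the solution concept and the model. Section \ref{sec:nomem} treats memoryless clocks. Section \ref{sec:mem} adds the moving average and presents the algorithm. Section \ref{sec:concl} concludes. The proofs of the main results are in Appendices \ref{app:prelim}--\ref{app:mem}.

\section{The multiscale CBO method with variable clocks}\label{sec:model}

\subsection{The multi-level problem}
Let $n\ge1$, $K_k=[-1,1]^{d_k}$ and $K=K_0\times\dots\times K_n$. The costs $F_k:K\to[0,1]$ are continuous. Any continuous costs on boxes take this form after affine changes. We write $\|\cdot\|$ for the maximum norm, to which Lipschitz constants refer, and $|\cdot|$ for the Euclidean norm. We set $x_{<k}=(x_0,\dots,x_{k-1})\in K_{<k}$, and define $x_{\le k}$ and $x_{>k}$ similarly.

When minimizers are not unique, \eqref{eq:problem} needs an interpretation. We use subgame perfection, in the recursive form known from games of perfect information \cite{Harris,HLRR}. For $\eta\ge0$ let $S^\eta_{n+1}=K$. For $k=n,\dots,0$, let $S_k^\eta$ be the set of $x\in S_{k+1}^\eta$ such that
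\begin{equation}\label{eq:S}
\forall z\in K_k\quad\exists\,\xi\in S_{k+1}^\eta:\qquad \xi_{\le k}=(x_{<k},z)\quad\text{and}\quad F_k(x)\le F_k(\xi)+\eta .
\end{equation}
In words, every deviation $z$ of level $k$ has an admissible continuation under which it gains at most $\eta$. We call $\xi$ a \emph{witness} for $z$, and $S^\eta:=S_0^\eta$ the set of \emph{$\eta$-solutions}.

The sets $S^\eta$ are compact and nonempty, and they decrease to $S^0$ as $\eta\downarrow0$ (Lemma \ref{lem:sets}). If each minimization in \eqref{eq:problem} has a unique solution for all earlier decisions, backward induction shows that $S^0$ consists of the usual solution. For $n=1$, $S^0$ is the set of feasible pairs whose upper-level cost is at most the pessimistic optimal value. In particular, for $F_1=1-F_0$ it is the set of global min-max points.

\subsection{The chain of swarms}
Level $k$ has one swarm $Y^k=(Y^{k,1},\dots,Y^{k,M_k})\in\mathbb{R}^{D_k}$, where $M_k\ge1$ and $D_k=d_kM_k$. As in \cite{HHKK}, $\psi_R$ clips each coordinate to $[-R,R]$, and $D_R^\delta(v)$ is the diagonal matrix with entries $\delta+\min\{|v_i|,R\}$. The \emph{representative} of the swarm is its clipped mean,
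\[
X_k=\psi_1\Big(\frac1{M_k}\sum_{j=1}^{M_k}Y^{k,j}\Big),\qquad X=(X_0,\dots,X_n)\in K .
\]
For $\eps\in(0,1]$ and independent Brownian motions $W^0,\dots,W^n$, the dynamics is
\begin{equation}\label{eq:sde}
\dd Y^k=\frac{a_k}{\eps^k}\,\mathscr{B}_k\,\dd t+\sqrt{\frac{a_k}{\eps^k}}\,\mathscr{H}_k\,\dd W^k,\qquad Y^k(0)\in[-1,1]^{D_k},\quad 0\le k\le n .
\end{equation}
For $a_k\equiv1$ this has the form of the cascade in \cite[\S4.1]{HHKK}. The CBO coefficients are
\begin{equation}\label{eq:cbo}
\mathscr{B}_k=\big(-\lambda\,\psi_R(Y^{k,j}-\kappa\mathbf{v}_k)\big)_{j},\qquad
\mathscr{H}_k=\sigma\,\mathrm{Diag}\big(D_R^\delta(Y^{k,j}-\kappa\mathbf{v}_k)\big)_{j},
\end{equation}
with $\lambda,\sigma,\delta,R>0$ and $\kappa\in[0,1]$. For $\alpha_k\ge0$, the consensus point is
\begin{equation}\label{eq:v}
\mathbf{v}_k=\frac{\sum_j\varpi_{k,j}\,\psi_1(Y^{k,j})}{\sum_j\varpi_{k,j}},\qquad
\varpi_{k,j}=\exp\big(-\alpha_kF_k(X_{<k},\psi_1(Y^{k,j}),X_{>k})\big).
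\end{equation}

The proofs use only the following property of the coefficients.
\begin{enumerate}[label=\textbf{(H)}]
\item $\mathscr{B}_k$ and $\mathscr{H}_k$ are progressively measurable. For some $\Lambda\ge1$, with $A_k=\frac12\mathscr{H}_k\mathscr{H}_k^*$,
\[
|\mathscr{B}_k|\le\Lambda,\qquad A_k\ge\Lambda^{-1}I,\qquad \tr A_k\le\Lambda,
\]
and $\langle Y^k-z,\mathscr{B}_k\rangle\le-\Lambda^{-1}|Y^k-z|$ for all $z\in[-1,1]^{D_k}$ with $|Y^k-z|\ge\Lambda$.
\end{enumerate}
The coefficients \eqref{eq:cbo} satisfy (H), with $\Lambda$ independent of the costs, $\alpha_k$ and $\kappa$. Only the last condition needs a check. Let $b=-\lambda\psi_R(y-\tilde v)$ with any $\tilde v\in[-2,2]^{D_k}$. If $|y_i-z_i|\ge R+3$, then $(y_i-z_i)b_i=-\lambda R|y_i-z_i|$. Otherwise $(y_i-z_i)b_i\le\lambda R(R+3)$. Hence
\begin{equation}\label{eq:confine}
\langle y-z,b\rangle\le-\lambda R|y-z|+2\lambda R(R+3)D_k .
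\end{equation}

For the rates considered below, the CBO system has bounded continuous coefficients, and hence a weak solution. For Lipschitz costs and the explicit rates of Proposition \ref{prop:const} and Theorems \ref{thm:upper} and \ref{thm:memory}, the solution is strong and unique. Our estimates hold for every solution. The output of the method is $X$ at a uniformly random time in $[0,T]$, so we write
\[
\E_T[Z]=\frac1T\int_0^T\E[Z(t)]\,\dd t,\qquad \PP_T(\,\cdot\,)=\E_T[\one_{\{\cdot\}}].
\]

\begin{rem}
Besides the rates, the model differs from Approach 2 of \cite{HHKK} in the following ways. The representative is an unweighted mean. The consensus point is clipped, in the spirit of \cite{BDP}, and is not averaged in time. There is a single chain, rather than one for each upper-level particle. Since (H) allows the target $\mathbf{v}_0$ to be any adapted point of $K_0$, the theorems also apply to each of several chains whose upper-level particles interact.
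\end{rem}

\subsection{Constant rates and the effective dynamics}
The weights \eqref{eq:v} compare all particles of a level against the same response. They are therefore blind to the effect of a decision on that response.

\begin{prop}\label{prop:const}
Let $n=d_0=d_1=1$, $F_1=|x_0-x_1|/2$ and $F_0^\pm=(1\pm x_1)/2$. Consider \eqref{eq:sde}--\eqref{eq:v} with constant rates, any parameters and any $T>0$. For $\eta<1/4$, we have $\PP_T(X\in S^\eta)\le1/2$ for at least one of the two problems.
\end{prop}

\begin{proof}
In both problems the weights $\varpi_{0,j}$ do not depend on $j$, so $X$ has the same law. For $F_0^+$, a witness for $z=-1$ satisfies $\xi_1\le-1+2\eta$. Hence every $\eta$-solution has $F_0^+\le2\eta$, and so $x_1<0$. By symmetry, every $\eta$-solution for $F_0^-$ has $x_1>0$.
\end{proof}

The same cancellation occurs in \cite[Algorithm 1]{HHKK}. With lower-level cost $(x-y)^2$, its output has the same law for the upper-level costs $x^2\pm2y$, whose solutions are $x=y=\mp1$. This does not conflict with the averaging theorem of \cite{HHKK}, which makes no claim about optimality.

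A formal computation, not used in the proofs, shows why variable rates help. Take two swarms of one particle each and $a_k=f_k(F_k(X))$. At unit rate the particles are independent diffusions, with invariant laws $\mu_0$ and $\mu_1$. The invariant law $\Upsilon_{x_0}$ of the frozen fast process is proportional to $\mu_1/f_1(F_1(x_0,\cdot))$. The effective slow process is a time change with rate
\[
\hat a(x_0)=\int f_0(F_0(x_0,x_1))\,\dd\Upsilon_{x_0},
\]
so its invariant law is proportional to $\mu_0/\hat a$. In this formula each $x_0$ is evaluated against \emph{its own} response.

\section{Convergence of the model with memoryless clocks}\label{sec:nomem}

From now on, $C,q\ge1$ denote constants which depend only on $n$, the $d_k$, the $M_k$ and $\Lambda$, and which may change from line to line. Given an accuracy $\eta\in(0,1]$, we set $\omega=\eta/(5(n+1))$ and fix $r\in(0,\omega]$ such that
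\begin{equation}\label{eq:r}
|F_k(x)-F_k(x')|\le\omega\quad\text{whenever }\|x-x'\|\le3r,\qquad 0\le k\le n .
\end{equation}
For $L$-Lipschitz costs with $L\ge1$, one can take $r=\omega/(3L)$.

\subsection{Exponential clocks}

\begin{thm}\label{thm:upper}
Assume \textup{(H)}. Let $\theta\ge1$, $\theta_k=(2/\omega)^k\theta$ and $a_k=\exp(\theta_kF_k(X))$. Then for all $\eps\in(0,1]$ and $T\ge1/\eps$,
\[
\PP_T(X\notin S^\eta)\le Cr^{-q}\big(e^{-\omega\theta}+\eps\,e^{3\theta_n}\big).
\]
\end{thm}

\subsection{The optimal range of the clocks}
The exponents $\theta_k$ grow by a factor of order $1/\eta$ per level. We show that this is unavoidable. Fix $\Lambda$ large enough for \eqref{eq:cbo} to satisfy (H).

Let $f_0,\dots,f_n:[0,1]\to(0,\infty)$ be continuous, not necessarily monotone. We call them \emph{$\eta$-reliable} if, for all $1$-Lipschitz costs, there are systems \eqref{eq:sde} indexed by $\eps$, satisfying (H) and having rates $a_k=f_k(F_k(X))$, and horizons $T_\eps\ge1/\eps$, such that
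\[
\limsup_{\eps\to0}\ \PP_{T_\eps}(X\in S^\eta)\ge\tfrac12 .
\]
This is a weak requirement, since $\mathscr{B}_k$ and $\mathscr{H}_k$ may be chosen with full knowledge of the solution.

\begin{thm}\label{thm:sharp}
There is $C$ such that the following holds for $0<\eta\le1/C$. All $\eta$-reliable functions satisfy
\[
\log\frac{\max f_k}{\min f_k}\ \ge\ \frac1C\,\eta^{-k-1}\log\frac1\eta,\qquad k=0,\dots,n .
\]
Conversely, there are $\eta$-reliable functions with $\log(\max f_k/\min f_k)\le C\eta^{-k-1}\log(1/\eta)$ for all $k$.
\end{thm}

Both theorems are proved in Appendix \ref{app:nomem}. The growth with $k$ has the following cause. A rare mistake of level $k$ can give level $k-1$ a high cost, and hence a high speed. The probability of such a mistake must therefore be smaller than the ratio of a low to a high speed of level $k-1$. Level $k$ does not know its own optimal value, so it must achieve this ratio across each of about $1/\eta$ cost intervals of length $\eta$.

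\section{Implementation and convergence of the model with a moving average}\label{sec:mem}

\subsection{The modified clocks}
The obstruction disappears if each level learns its optimal value. In \cite{HHKK} a moving average is applied to the consensus point. We apply a one-sided moving average to the cost instead, on a time scale between those of levels $k-1$ and $k$. Let
\[
\nu=\frac1{2(n+2)^2},\qquad p=\eps^\nu,\qquad p_k=p^{k+1},
\]
and define
\begin{equation}\label{eq:mem}
s_k=\big(F_k(X)-m_k\big)_+,\qquad a_k=\eps+s_k,\qquad
\frac{\dd m_k}{\dd t}=\eps^{\frac12-k}(s_k-p_k),\qquad m_k(0)\in[0,1].
\end{equation}
Swarm $k$ almost stops while its cost is below the aspiration level $m_k$, and the small leak $p_k$ keeps lowering that level. The interval $[-1,1]$ is invariant for $m_k$, so $\eps\le a_k\le3$. The rule depends neither on $\eta$ nor on the regularity of the costs.

\begin{thm}\label{thm:memory}
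Assume \textup{(H)} and \eqref{eq:mem}. Then for all $\eps,\eta\in(0,1]$ and $T\ge1/\eps$,
\[
\PP_T(X\notin S^\eta)\le Cr^{-q}\,\eps^{\nu}.
\]
In particular, $\sup_{T\ge1/\eps}\PP_T(X\notin U)\to0$ as $\eps\to0$ for every neighborhood $U$ of $S^0$.
\end{thm}

\subsection{The algorithm}
Algorithm \ref{alg} is the Euler--Maruyama scheme for \eqref{eq:sde}--\eqref{eq:v} and \eqref{eq:mem}, with $T=1/\eps$ and $\Delta t=\eps^{n+1}$. All levels are updated simultaneously.

\begin{algorithm}[htb]
\textbf{Set parameters:} $\eps$ with $1/\eps\in\mathbb{N}$, and $\lambda,\sigma,\delta,R,\kappa,\alpha_k,M_k$\;
\textbf{Initialize:} $Y^{k,j}\in K_k$ and $m_k\in[0,1]$; draw $N$ uniformly from $\{0,\dots,\eps^{-n-2}-1\}$\;
\For{$i=1,\dots,N$}{
compute $X$ and $\mathbf{v}_0,\dots,\mathbf{v}_n$\;
\For{$k=0,\dots,n$}{
$s_k\gets(F_k(X)-m_k)_+$ and $\Delta_k\gets\eps^{n+1-k}(\eps+s_k)$\;
sample independent $Z^{k,j}\sim\mathcal{N}(0,\Delta_kI)$, $j=1,\dots,M_k$\;
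$Y^{k,j}\gets Y^{k,j}-\lambda\Delta_k\,\psi_R(Y^{k,j}-\kappa\mathbf{v}_k)+\sigma D_R^\delta(Y^{k,j}-\kappa\mathbf{v}_k)Z^{k,j}$ for all $j$\;
$m_k\gets m_k+\eps^{n+\frac32-k}(s_k-p_k)$\;
}}
\textbf{Return} the representatives $X^*$ of the final swarms\;
\caption{Chain of CBO swarms with cost-dependent clocks}\label{alg}
\end{algorithm}

\begin{cor}\label{cor:euler}
For $L$-Lipschitz costs with $L\ge1$, the output of Algorithm \ref{alg} satisfies
\[
\PP(X^*\notin S^\eta)\le C(L/\eta)^q\,\eps^\nu\qquad\text{for all }\eta\in(0,1].
\]
For fixed dimensions and CBO parameters, an $\eta$-solution is therefore found with probability $1-\varrho$ in a number of steps polynomial in $L/\eta$ and $1/\varrho$.
\end{cor}

The proofs are given in Appendix \ref{app:mem}.

\begin{rem}
We add some comments on these results.
\begin{enumerate}
\item If $M_k=1$, then $\mathbf{v}_k=X_k$, and level $k$ needs only the number $F_k(X)$. It observes neither the decisions nor the costs of the other levels.
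\item The rates now range over a factor polynomial in $1/\eta$, and no amount of memory does better. Suppose that $\underline a\le a_k\le\overline a$, and let $F_k$ be the modulus of the first coordinate of $x_k$. If $\PP_T(X\in S^\eta)\ge1/2$ for all large $T$, Lemma \ref{lem:slab} gives $\overline a/\underline a\ge1/(C\eta)$.
\item The accuracy comes from the clocks and not from a collapse of the swarms, so $\delta$ need not be small. The exponent $q$ grows with $\Lambda$, and hence as $\delta\to0$. We do not claim a better worst-case cost than that of a centralized grid search.
\end{enumerate}
\end{rem}

\section{Summary and conclusion}\label{sec:concl}

Time scales can make a chain of swarms solve a multi-level problem, provided that they react to the costs. Without memory, the logarithm of the range of the $k$-th clock is of order $\eta^{-k-1}\log(1/\eta)$. With one moving average per level it is of order $\log(1/\eta)$.

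Our statements concern the state at a random time, and we have not proved their analogues at a fixed time. They are also uniform over the consensus weights, so they do not measure any speed-up that the weights may bring. These two points and the numerical performance of Algorithm \ref{alg} remain to be studied.

\appendix

\section{Preliminary lemmas}\label{app:prelim}

\subsection{The solution sets}

\begin{lem}\label{lem:sets}
Let $0\le k\le n+1$ and $\iota\ge0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $S_k^\iota$ increases with $\iota$, and $\{(x,\iota):x\in S_k^\iota\}$ is closed.
\item For each $h\in K_{<k}$ there is $x\in S_k^\iota$ with $x_{<k}=h$.
\item If $x\in S_k^\iota$, $\tilde x\in K$ and $\|x-\tilde x\|\le3r$, then $\tilde x\in S_k^{\iota+2\omega}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use downward induction, the case $k=n+1$ being trivial.

(i) Monotonicity is clear. Let $x^i\in S_k^{\iota_i}$ with $(x^i,\iota_i)\to(x,\iota)$. Then $x\in S_{k+1}^\iota$. For each $z$, any limit point of witnesses for $x^i$ is a witness for $x$.

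(ii) Let $\iota>0$. For each $z$ choose $\xi(z)\in S_{k+1}^\iota$ which starts with $(h,z)$. If $F_k(\xi(z^*))\le\inf_zF_k(\xi(z))+\iota$, then $\xi(z^*)\in S_k^\iota$. The case $\iota=0$ follows from (i) and compactness.

(iii) By induction $\tilde x\in S_{k+1}^{\iota+2\omega}$. Let $\xi$ be a witness for $x$ and $z$, and put $\tilde\xi=(\tilde x_{<k},z,\xi_{>k})$. By induction $\tilde\xi\in S_{k+1}^{\iota+2\omega}$, and \eqref{eq:r} gives $F_k(\tilde x)\le F_k(\tilde\xi)+\iota+2\omega$.
\end{proof}

Set $\Sigma_k=S_k^{5(n+1-k)\omega}$, so that $\Sigma_{n+1}=K$ and $\Sigma_0=S^\eta$. The value function of a level may be discontinuous. The next lemma replaces it by a locally constant threshold.

\begin{lem}\label{lem:thr}
For $k\le n$ and $h\in K_{<k}$ there are $\tau_h\ge0$ and $z_h\in K_k$ such that every $x\in\Sigma_{k+1}$ with $\|x_{<k}-h\|\le3r$ satisfies:
\begin{enumerate}[label=\textup{(\alph*)}]
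\item if $\|x_k-z_h\|\le r$, then $F_k(x)\le\tau_h$;
\item if $F_k(x)\le\tau_h+2\omega$, then $x\in\Sigma_k$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\iota=5(n-k)\omega$ and
\[
\Phi(z)=\max\{F_k(\xi):\xi\in S_{k+1}^{\iota+2\omega},\ \xi_{\le k}=(h,z)\},\qquad \Phi_*=\inf_z\Phi(z).
\]
The maximum exists by Lemma \ref{lem:sets}. Choose $z_h$ with $\Phi(z_h)\le\Phi_*+\omega$, and set $\tau_h=\Phi_*+2\omega$.

(a) By Lemma \ref{lem:sets}(iii), $(h,z_h,x_{>k})\in S_{k+1}^{\iota+2\omega}$. Hence $F_k(x)\le\Phi(z_h)+\omega\le\tau_h$.

(b) Given $z$, let $\xi$ attain $\Phi(z)$. Then $\tilde\xi=(x_{<k},z,\xi_{>k})$ lies in $S_{k+1}^{\iota+4\omega}$, and $F_k(\tilde\xi)\ge\Phi_*-\omega\ge F_k(x)-5\omega$. Thus $x\in S_k^{\iota+5\omega}=\Sigma_k$.
\end{proof}

\subsection{Occupation estimates}
Here (H) holds, $T\ge1/\eps$, and the rates are arbitrary progressively measurable processes with values in an interval $[\underline a,\overline a]\subset(0,\infty)$. Put
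\[
\ell=1+\log(\overline a/\underline a),\qquad
\mathcal{L}_ku=\langle\mathscr{B}_k,\nabla u(Y^k)\rangle+\tr\big(A_k\nabla^2u(Y^k)\big).
\]
The coefficients of \eqref{eq:sde} are bounded, so all stochastic integrals below are martingales. We test occupation measures directly, as in the martingale approach to averaging \cite{Kurtz}.

\begin{lem}\label{lem:mom}
$\E|Y^k(t)|\le C\ell$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $[y]=(1+|y|^2)^{1/2}$, $\gamma=1/(4\Lambda^2)$ and $u(y)=e^{\gamma[y]}$. At $y=Y^k$,
\[
\mathcal{L}_ku\le\gamma u\Big(\frac{\langle\mathscr{B}_k,y\rangle+\Lambda}{[y]}+\gamma\Lambda\Big).
\]
By (H) with $z=0$, the bracket is at most $-1/(2\Lambda)$ for $|y|\ge C$. Hence $\mathcal{L}_ku\le-u/C+C$, and $\frac{\dd}{\dd t}\E u(Y^k)\le\eps^{-k}(-\underline a\,\E u(Y^k)/C+C\overline a)$ for almost all $t$. Therefore $\E u(Y^k)\le C\overline a/\underline a$, and Jensen's inequality concludes.
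\end{proof}

We localize in the slow variables as follows. A \emph{window of depth $k$ and speed $V$} is an It\^o process $w$ with values in $[0,1]$ such that
\[
\dd w=\beta\,\dd t+\sum_{j<k}\langle\zeta_j,\dd W^j\rangle,\qquad |\beta|+\sum_{j<k}|\zeta_j|^2\le V .
\]
It is then also a window of any larger depth and speed. By It\^o's formula, the product of two windows of depth $k$ and speeds $V,V'$ is a window of depth $k$ and speed $3(V+V')$.

The map $(Y^0,\dots,Y^{k-1})\mapsto X_{<k}$ is $1$-Lipschitz from $|\cdot|$ to $\|\cdot\|$. Mollify the indicator of $\{\|X_{<k}-h\|\le2r\}$ at scale $r$ in the variables $Y^0,\dots,Y^{k-1}$. This gives a process $\chi_h$ with
\begin{equation}\label{eq:chi}
\one_{\{\|X_{<k}-h\|\le r\}}\le\chi_h\le\one_{\{\|X_{<k}-h\|\le3r\}},
\end{equation}
which is a window of depth $k$ and speed $Cr^{-2}\overline a\,\eps^{1-k}$. We fix an $r$-net $\mathcal{N}_k$ of $K_{<k}$ with at most $Cr^{-q}$ points. For $k=0$ it consists of the empty history, and $\chi_h=1$.

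The main estimate says that, measured by its own clock, a swarm spends a fixed share of its time near any given point, even within a slow window.

\begin{lem}\label{lem:bal}
Let $w$ be a window of depth $k$ and speed $V$. For every $z\in K_k$ and every radius $r\in(0,1]$,
\[
\E_T[a_kw]\le Cr^{-q}\Big(\E_T\big[a_kw\,\one_{\{\|X_k-z\|\le r\}}\big]+\eps^k\ell V+\eps\Big).
\]
\end{lem}

\begin{proof}
We use a radial barrier of the kind that is standard for uniformly elliptic equations \cite[Ch.~4]{CC}. Let $\mathbf{z}=(z,\dots,z)\in[-1,1]^{D_k}$, $\rho=|y-\mathbf{z}|$, $\rho_1=2\Lambda^2$ and $q_0=\rho_1(\rho_1+2)$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ which vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. Define $u(y)=U(\rho)$ by
\[
U(0)=0,\qquad U'(\rho)=2\Lambda\,\phi(\rho/r)\big(1+(\rho_1/\rho)^{q_0}\big).
\]
For $\rho\ge r$ we have $U''\le0\le U'$. With $\mathbf{e}=(y-\mathbf{z})/\rho$, assumption (H) gives
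\[
\mathcal{L}_ku\le\Lambda^{-1}U''+U'\big(\Lambda/\rho+\langle\mathscr{B}_k,\mathbf{e}\rangle\big).
\]
If $\rho\ge\rho_1$, the last bracket is at most $-1/(2\Lambda)$ and $U'\ge2\Lambda$, so $\mathcal{L}_ku\le-1$. If $r\le\rho\le\rho_1$, put $Z=(\rho_1/\rho)^{q_0}\ge1$. Then $U'\le4\Lambda Z$ and $U''=-2\Lambda q_0Z/\rho$, so
\[
\mathcal{L}_ku\le\frac Z\rho\big(-2q_0+4\Lambda^2(1+\rho_1)\big)=-\frac{2\rho_1Z}{\rho}\le-1 .
\]
If $\rho<r$, then $\mathcal{L}_ku\le Cr^{-q_0-1}$ and $\|X_k-z\|\le r$. Altogether,
\[
\mathcal{L}_ku\le-1+Cr^{-q}\one_{\{\|X_k-z\|\le r\}},\qquad 0\le u(y)\le Cr^{-q}(1+|y|).
\]
The processes $w$ and $Y^k$ have no cross variation. It\^o's formula for $w\,u(Y^k)\ge0$ gives
\[
0\le Cr^{-q}+T\,\E_T\big[\eps^{-k}a_kw\,\mathcal{L}_ku+V\,u(Y^k)\big].
\]
Multiply by $\eps^k/T$, and use Lemma \ref{lem:mom} and $1/T\le\eps$.
\end{proof}

\begin{lem}\label{lem:slab}
Let $\mathsf{x}$ be the first coordinate of $X_k$, and let $\eta\le1/2$. Then
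\[
\E_T[a_k\one_{\{|\mathsf{x}|\le\eta\}}]\le C\eta\,\E_T[a_k]+C\ell/T .
\]
\end{lem}

\begin{proof}
Take an even $\varphi\in C^2(\mathbb{R})$ with $\varphi(0)=0$ and $\one_{[-\eta,\eta]}\le\varphi''\le\one_{[-2\eta,2\eta]}$. Then $|\varphi'|\le2\eta$. Let $u(Y^k)$ be the value of $\varphi$ at the first coordinate of the unclipped mean of the swarm. We have $0\le u(y)\le|y|$ and $\mathcal{L}_ku\ge(\Lambda M_k)^{-1}\one_{\{|\mathsf{x}|\le\eta\}}-2\eta\Lambda$. It\^o's formula and Lemma \ref{lem:mom} give $\E_T[a_k\mathcal{L}_ku]\le C\ell/T$.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:sharp}}\label{app:nomem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Here $\underline a=1$, $\overline a=e^{\theta_n}$ and $\ell\le e^{\theta_n}$. Let $P_k=\PP_T(X\notin\Sigma_k)$, so that $P_{n+1}=0$. For $h\in\mathcal{N}_k$ let
\[
G_h=\{X\in\Sigma_{k+1}\setminus\Sigma_k,\ \|X_{<k}-h\|\le r\}.
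\]
We apply Lemma \ref{lem:bal} with $w=\chi_h$ and $z=z_h$. On $G_h$ we have $\chi_h=1$, and $F_k(X)>\tau_h+2\omega$ by Lemma \ref{lem:thr}(b). Where $\chi_h>0$ and $\|X_k-z_h\|\le r$, Lemma \ref{lem:thr}(a) shows that $F_k(X)\le\tau_h$ or $X\notin\Sigma_{k+1}$. Hence
\[
e^{\theta_k(\tau_h+2\omega)}\,\PP_T(G_h)\le Cr^{-q}\big(e^{\theta_k\tau_h}+e^{\theta_k}P_{k+1}+\eps e^{2\theta_n}\big).
\]
Since $\tau_h\ge0$ and $P_k\le P_{k+1}+\sum_h\PP_T(G_h)$, we obtain
\[
P_k\le Cr^{-q}\big(e^{-2\omega\theta_k}+e^{\theta_k}P_{k+1}+\eps e^{2\theta_n}\big).
\]
The choice of the exponents gives $\sum_{j<k}\theta_j\le\omega\theta_k$. Iterating, we find
\[
P_0\le Cr^{-q}\sum_{k=0}^ne^{\omega\theta_k}\big(e^{-2\omega\theta_k}+\eps e^{2\theta_n}\big)\le Cr^{-q}\big(e^{-\omega\theta}+\eps e^{3\theta_n}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For the converse statement, apply Theorem \ref{thm:upper} to the CBO system, with $r=\omega/3$ and $\theta=\omega^{-1}\log(2Cr^{-q})$.

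For the lower bound, let $f_0,\dots,f_n$ be $\eta$-reliable, with $\eta\le1/32$. Below, $o(1)$ refers to $\eps\to0$ with the $f_k$ fixed. Define
\[
f_k^-(v)=\min_{[v-2\eta,\,v-\eta]}f_k,\qquad J_k=\inf_{v\in[2\eta,1]}\frac{f_k(v)}{f_k^-(v)} .
\]
Suppose that $J_k\ge1$. Start from $v=1/4$, and repeatedly replace $v$ by a minimizer of $f_k$ on $[v-2\eta,v-\eta]$, until $v\le1/8$. This takes at least $1/(16\eta)$ steps, and ends at a point $v_k^*\in(\frac1{16},\frac18]$ with
\begin{equation}\label{eq:chain}
f_k(1/4)\ge J_k^{1/(16\eta)}f_k(v_k^*).
\end{equation}

\emph{Step 1: $J_0\ge1/(C\eta)$.}
Fix $v\in[2\eta,1]$, and let $\mathsf{x}$ be the first coordinate of $x_0$. Take $F_0=v-2\eta+\min\{|\mathsf{x}|,2\eta\}$, and let all other costs vanish. On $S^\eta$ we have $|\mathsf{x}|\le\eta$ and $a_0\ge f_0^-(v)$. Lemma \ref{lem:bal}, with $w=1$, $z=(1,\dots,1)$ and radius $1/2$, gives $\E_T[a_0]\le Cf_0(v)+o(1)$. By Lemma \ref{lem:slab},
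\[
f_0^-(v)\,\PP_T(X\in S^\eta)\le C\eta f_0(v)+o(1).
\]
Reliability now gives the claim.

\emph{Step 2: if $k\ge1$ and $J_{k-1}\ge1$, then $J_k\ge J_{k-1}^{1/(16\eta)}/C$.}
Fix $v\in[2\eta,1]$ and write $v^*=v_{k-1}^*$. Let $\mathsf{x}$ and $\mathsf{y}$ be the first coordinates of $x_{k-1}$ and $x_k$. Take
\begin{align*}
F_k&=v-2\eta+\min\{\mathsf{y}_+,2\eta\},\\
F_{k-1}&=\max\Big\{\min\{v^*,\mathsf{x}+1\},\ \min\{\tfrac14,\ \mathsf{y}-\tfrac14,\ \tfrac12-\mathsf{x}\}\Big\},
\end{align*}
and let all other costs vanish. These costs are $1$-Lipschitz, with values in $[0,1]$.

On $S_k^\eta$ we have $\mathsf{y}\le\eta$. A witness for a deviation of level $k-1$ to $\mathsf{x}=-1$ therefore has $F_{k-1}=0$. On $S^\eta$ it follows that $F_{k-1}\le\eta<v^*$, and hence $\mathsf{x}\le-1/2$. Moreover $a_k\ge f_k^-(v)$ on $S^\eta$.

Let $w$ be a smooth function of $\mathsf{x}$ with values in $[0,1]$, equal to $1$ for $\mathsf{x}\le-1/2$ and to $0$ for $\mathsf{x}\ge0$. It is a smooth function of $Y^{k-1}$, and a window of depth $k$ and speed $C\overline a\eps^{1-k}$. Put $Q=\PP_T(\mathsf{x}\le0,\ \mathsf{y}\ge\frac12)$. Lemma \ref{lem:bal} at level $k$, with $z=(1,\dots,1)$ and radius $1/2$, gives
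\[
f_k^-(v)\,\PP_T(X\in S^\eta)\le\E_T[a_kw]\le Cf_k(v)\,Q+o(1).
\]
Next, $F_{k-1}=1/4$ on $\{\mathsf{x}\le0,\ \mathsf{y}\ge\frac12\}$, and $F_{k-1}=v^*$ on $\{\mathsf{x}\ge\frac12\}$. The same lemma at level $k-1$, with the window $1$, gives
\[
f_{k-1}(1/4)\,Q\le\E_T[a_{k-1}]\le Cf_{k-1}(v^*)+o(1).
\]
The two estimates, \eqref{eq:chain} and reliability yield $f_k^-(v)\le Cf_k(v)J_{k-1}^{-1/(16\eta)}$.

\emph{Step 3.}
For small $\eta$, Step 1 gives $\log J_0\ge\frac12\log(1/\eta)\ge1$. Step 2 then gives $\log J_k\ge(32\eta)^{-1}\log J_{k-1}$ inductively. By \eqref{eq:chain},
\[
\log\frac{\max f_k}{\min f_k}\ge\frac{\log J_k}{16\eta}\ge(32\eta)^{-k-1}\log\frac1\eta .\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:memory} and Corollary \ref{cor:euler}}\label{app:mem}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
In view of the corollary, we replace the definition of $s_k$ in \eqref{eq:mem} by a weaker assumption: $s_k$ is progressively measurable, and
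\begin{equation}\label{eq:robust}
0\le s_k\le2,\qquad |m_k|\le1,\qquad \big|s_k-(F_k(X)-m_k)_+\big|\le\eps^{1/4}.
\end{equation}
We have $\underline a=\eps$ and $\overline a=3$, so $\ell\eps^{1/2}\le C\eps^{1/4}$. In Steps 1--3, $w$ is any window of depth $k$ and speed $\Gamma\eps^{1-k}$, with $\Gamma\ge1$.

\emph{Step 1: balance of the moving average.}
Let $g:[-1,1]\to[0,1]$ be continuous. Apply It\^o's formula to $w\int_0^{m_k}g$, which is bounded by $1$ in modulus. This gives
\begin{equation}\label{eq:mbal}
\big|\E_T[w\,g(m_k)(s_k-p_k)]\big|\le\eps^{k-\frac12}\Big(\frac2T+\Gamma\eps^{1-k}\Big)\le3\Gamma\eps^{1/2}.
\end{equation}

\emph{Step 2: high aspiration levels.}
For $h\in\mathcal{N}_k$ set
\[
g_h(m)=\min\{1,(m-\tau_h)_+/\omega\},\qquad w_h=w\,\chi_h\,g_h(m_k).
\]
The product $w\chi_h$ is a window of depth $k$ and speed $Cr^{-2}\Gamma\eps^{1-k}$. The paths of $g_h(m_k)$ are Lipschitz with constant $2\omega^{-1}\eps^{\frac12-k}$, and $r\le\omega$. Hence $w_h$ is a window of depth $k$ and speed $Cr^{-2}\Gamma\eps^{\frac12-k}$. By \eqref{eq:mbal} for $w\chi_h$ and $g_h$, followed by Lemma \ref{lem:bal},
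\begin{align*}
p_k\E_T[w_h]&\le\E_T[a_kw_h]+Cr^{-2}\Gamma\eps^{1/2}\\
&\le Cr^{-q}\Big(\E_T\big[a_kw_h\one_{\{\|X_k-z_h\|\le r\}}\big]+\Gamma\eps^{1/4}\Big).
\end{align*}
Suppose that $w_h>0$, $\|X_k-z_h\|\le r$ and $X\in\Sigma_{k+1}$. Lemma \ref{lem:thr}(a) gives $F_k(X)\le\tau_h<m_k$, so $a_k\le2\eps^{1/4}$ by \eqref{eq:robust}. Since always $a_k\le3$, there are constants $C_*,q_*\ge1$, which we now fix, such that
\begin{equation}\label{eq:high}
p_k\E_T[w_h]\le C_*r^{-q_*}\Big(\E_T\big[w_h\one_{\{X\notin\Sigma_{k+1}\}}\big]+\Gamma\eps^{1/4}\Big).
\end{equation}
We may assume that
\begin{equation}\label{eq:small}
p\le\omega r^{q_*}/(4C_*).
\end{equation}
Otherwise $4C_*r^{-q_*-1}\eps^\nu\ge1$, and the bound of the theorem is trivial.

\emph{Step 3: induction over the levels.}
Let $\mathcal{E}_{n+1}=\eps^{1/4}$ and $\mathcal{E}_k=\mathcal{E}_{k+1}/p_k$. We claim that, for all $\Gamma\ge1$ and all windows $w$ as above,
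\begin{equation}\label{eq:ind}
\E_T\big[w\one_{\{X\notin\Sigma_k\}}\big]\le\frac{2p_k}{\omega}\,\E_T[w]+Cr^{-q}\Gamma\mathcal{E}_k .
\end{equation}
This is trivial for $k=n+1$. Assume it for $k+1$. The process $w_h$ is a window of depth $k+1$ and speed $(Cr^{-2}\Gamma)\eps^{-k}$, so the induction hypothesis applies to it. Inserting the result in \eqref{eq:high}, we get
\[
p_k\E_T[w_h]\le\frac{2C_*r^{-q_*}p}{\omega}\,p_k\E_T[w_h]+Cr^{-q}\Gamma\mathcal{E}_{k+1}.
\]
By \eqref{eq:small}, the first term on the right is at most half of the left side. Therefore
\begin{equation}\label{eq:wh}
\E_T[w_h]\le Cr^{-q}\Gamma\mathcal{E}_k .
\end{equation}

If $X\in\Sigma_{k+1}\setminus\Sigma_k$, choose $h\in\mathcal{N}_k$ with $\|X_{<k}-h\|\le r$. Then $F_k(X)>\tau_h+2\omega$ by Lemma \ref{lem:thr}(b). Hence $F_k(X)-m_k>\omega$ or $g_h(m_k)=1$. With \eqref{eq:robust} and \eqref{eq:chi}, this shows that
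\[
\one_{\{X\notin\Sigma_k\}}\le\one_{\{X\notin\Sigma_{k+1}\}}+\frac{s_k+\eps^{1/4}}{\omega}+\sum_{h\in\mathcal{N}_k}\chi_h\,g_h(m_k).
\]
Multiply by $w$ and apply $\E_T$. Bound the first term by the induction hypothesis, the second by \eqref{eq:mbal} with $g=1$, and the third by \eqref{eq:wh}. The result is
\[
\E_T\big[w\one_{\{X\notin\Sigma_k\}}\big]\le\frac{2p_{k+1}+p_k}{\omega}\,\E_T[w]+Cr^{-q}\Gamma\mathcal{E}_k .
\]
Since $p\le1/2$ by \eqref{eq:small}, this proves \eqref{eq:ind}.

\emph{Step 4: conclusion.}
Take $k=0$, $w=1$ and $\Gamma=1$. Since $\eps^{1/4}=p^{(n+2)^2/2}$ and $p_0\cdots p_n=p^{(n+1)(n+2)/2}$, we have $\mathcal{E}_0=p^{(n+2)/2}\le p$. Thus $\PP_T(X\notin S^\eta)\le Cr^{-q}p$. The last assertion of the theorem follows because $S^\eta\subset U$ for small $\eta$, by Lemma \ref{lem:sets}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:euler}]
Take $r=\omega/(3L)$. We may assume that $\eps\le r^{12}$ and $6\Lambda\eps\le\eps^{1/3}$, since otherwise the bound is trivial.

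Interpolate the scheme in continuous time, with the coefficients and $s_k$ frozen at the last grid time $\lfloor t\rfloor$. For $\gamma\in(0,1]$ and $F\in[0,1]$, the map $m\mapsto m+\gamma((F-m)_+-p_k)$ is nondecreasing and sends $\pm1$ into $[-1,1]$. Hence $|m_k|\le1$ and $0\le s_k\le2$.

Let $\vartheta$ be the first time at which some coordinate of some particle has moved by $\eps^{1/3}$ within one step. Over one step, the drift of a coordinate is at most $3\Lambda\eps$, and its quadratic variation is at most $6\Lambda\eps$. The exponential martingale inequality and a union bound give
\[
\PP(\vartheta\le T)\le C\eps^{-n-2}\exp(-\eps^{-1/3}/C)\le C\eps .
\]

Consider the process which follows the interpolated scheme until $\vartheta$, and the exact dynamics afterwards. Before $\vartheta$, its drift is $\mathscr{B}_k=-\lambda\psi_R(Y^k(t)-\tilde v)$ with some $\tilde v\in[-2,2]^{D_k}$. So (H) holds, by \eqref{eq:confine}. Also, before $\vartheta$,
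\[
\big|s_k-(F_k(X(t))-m_k(t))_+\big|\le L\eps^{1/3}+2\eps^{3/2}\le3L\eps^{1/3}\le\eps^{1/4}.
\]
Thus \eqref{eq:robust} holds, and the preceding proof applies to this process.

If $\vartheta>T$ and $X(t)\in S^\eta$, then $\|X(\lfloor t\rfloor)-X(t)\|\le\eps^{1/3}\le3r$. By Lemma \ref{lem:sets}(iii), $X(\lfloor t\rfloor)\in S^{2\eta}$. The output $X^*$ has the law of the scheme at time $\lfloor t\rfloor$, for $t$ uniform in $[0,T]$. Therefore $\PP(X^*\notin S^{2\eta})\le Cr^{-q}\eps^\nu+C\eps$. Replacing $\eta$ by $\eta/2$ completes the proof.
\end{proof}

\end{document}
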